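# Counting the spare neurons that break compositional generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork student that fits a modular teacher on a connected set of sparse module combinations generalizes to all combinations, provided it has the teacher's size. Students used in practice are larger. We ask how many spare neurons a student needs before it can fit every training task and still fail. The answer is governed by the size $g$ of the smallest module combination absent from training. For ReLU students without spare modules, we determine this number within an additive two for every connected training support, and exactly for training on all $K$-sparse tasks. It is of order $2^g$. A single spare module lowers it to order $g$. With $s\ge1$ spare modules it is of order $g/s$, up to a factor polylogarithmic in $g/s$ and an additive constant. The two kinds of overparameterization therefore multiply: a guarantee for $r$ spare neurons and $s$ spare modules requires all combinations of roughly $rs$ modules.

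## 1 Introduction

A learner that discovers the parts from which its tasks are built can reuse them in combinations it has never practiced. It rarely knows how many parts there are, or how large they are, so it is usually given more capacity than the tasks require. This surplus can hold a computation that is silent on every training task and becomes active when a new combination appears.

Schug et al. (2024) made modular discovery precise with a teacher and a student that are both linear hypernetworks. For a student of the teacher's size, they proved that a connected collection of linearly many task families guarantees compositional generalization. They also gave a three-module example in which two extra neurons destroy the guarantee. Yet their students typically needed some overparameterization to train well.

Can a richer training distribution restore the guarantee for larger students, and how rich must it be? We contribute the following answers.

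- **Spare neurons alone are tolerated in exponential numbers.** If all combinations of up to $K\ge2$ modules are trained, failure takes exactly $2^K-2$ spare neurons for odd $K$, and $3\cdot2^{K-1}-2$ for even $K$.
- **One spare module makes the tolerance linear.** For $K=20$, the number of spare neurons needed drops from 1,572,862 to at most 64.
- **Spare neurons and spare modules multiply.** With $r\ge1$ of the former and $s\ge1$ of the latter, training on all combinations of up to $3r(s+2)$ modules guarantees generalization. For large $r$ this is optimal within a factor $O(\log^3r)$.

## 2 Methods

**Teacher and student.** The teacher has $M$ modules and $h$ hidden neurons. The student has $M+s$ modules and $h+r$ hidden neurons. On an input $x\in\mathbb R^n$ they compute

$$f_z(x)=\sum_{i=1}^h a_i\,\psi(x\cdot\Theta_i z),\qquad \hat f_y(x)=\sum_{j=1}^{h+r}\hat a_j\,\psi(x\cdot\hat\Theta_j y).$$

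Here $z\in\mathbb R^M$ is the hidden task, and $y\in\mathbb R^{M+s}$ is a code that the student chooses separately for each task. The activation $\psi$ is the ReLU unless stated otherwise. The loss is the mean squared error under an input distribution with full support and finite second moment.

**Training tasks.** A *mask* is a set $B\subseteq[M]$ of modules trained together. Its tasks are drawn from a positive density on $\mathbb R^B$, the space of vectors supported in $B$. Modules may be switched off, so subsets of masks are masks. We assume that $[M]$ is not a mask.

Following Schug et al., we require *compositional* and *connected* support: every module lies in a mask, and any two modules are linked by a chain of intersecting masks. In *$K$-sparse training*, the masks are all sets of at most $K$ modules.

**Fitting and generalizing.** The student *solves a task* $z$ if $\hat f_y=f_z$ for some $y$. It *solves a combination* $S\subseteq[M]$ if it solves almost every $z\in\mathbb R^S$. It *fits* if it solves every mask, and it *generalizes* if it solves every combination.

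## 3 Theory

### 3.1 Overparameterized teacher-student setup

Write $L=\sum_i a_i\Theta_i$. We fix a *non-degenerate* teacher. This means that $n>M$, all $a_i\ne0$, $L$ is injective, and for every $z\ne0$ the vectors $\Theta_iz$ are nonzero and pairwise non-colinear. When $n>M$, a dimension count shows that almost every teacher qualifies.

**Definition 3.1 (Gap).** The gap $g\ge2$ is the size of the smallest combination that is not a mask.

**Definition 3.2 (Failure threshold).** $R(s)$ is the least $r$ for which some student with $r$ spare neurons and $s$ spare modules fits but does not generalize.

Padding with zeros shows that failure remains possible when $r$ or $s$ grows.

The positive density on each mask matters. The three neurons
$$\psi(z_1x_1)+\psi(z_2x_1)-\psi((z_1+z_2)x_1)$$
cancel on every nonnegative task, although they do not cancel on all tasks. Replacing $z_1,z_2$ by two suitable nearby linear forms defeats any finite sample of tasks in the same way.

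### 3.2 Overparameterization & compositional generalization

An example shows why spare modules matter. Suppose that $\{1,\dots,g\}$ is not a mask. We would like to add a term to the teacher that vanishes whenever one of $z_1,\dots,z_g$ does.

Without spare modules, the task determines the code. The added neurons must then cancel in $g$ different ways, and each way roughly doubles their number. With one spare code coordinate $u$, we can instead add

$$\Big(|u|+|z_1|-\sum_{m=2}^g|z_m-z_1|\Big)\,|x_1|.$$

On every training task, some choice of $u$ removes this term. At $z=(1,\dots,1)$ no choice does. Only $O(g)$ neurons are involved.

Our theorems show that both orders of growth are correct. Define

$$\mu(g)=\begin{cases}2^{g-1}&g\text{ even},\\ 3\cdot2^{g-2}&g\text{ odd}.\end{cases}$$

**Theorem 1 (Spare neurons).** *We have $\mu(g)-2\le R(0)\le\mu(g)$. If $g=2$, then $R(0)=2$. For $K$-sparse training with $2\le K<M$,*
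$$R(0)=\mu(K+1)-2.$$

In particular, a single spare neuron is always harmless when $s=0$. For $K=2,3,4,5,6$ the thresholds are $4,6,22,30,94$.

**Theorem 2 (Spare neurons and spare modules).** *Let $s\ge1$.*

1. *If $r\ge1$ and $g>3r(s+2)$, every student that fits also generalizes.*
2. *$R(s)\le3g+1$.*
3. *$R(s)\le C(1+g/s)\log^3(2+g/s)$ for an absolute constant $C$. If $s\ge g^\delta$ with $\delta\in(0,1]$, then $R(s)\le C_\delta(1+g/s)$.*

Hence $1+R(s)=\Theta(1+g/s)$ when $s$ is bounded and when $s\ge g^\delta$. In the remaining range this holds up to the logarithmic factor.

The failures in parts 2 and 3 affect most tasks of a held-out combination. Given a non-mask $G$ of size $g$ and any $\varepsilon>0$, the student can be chosen so that the infimum of its loss over all codes is positive whenever
$$\min_{m\in G}|z_m|>\varepsilon\max_{m\in G}|z_m|.$$

The collapse caused by one spare module also occurs for smooth activations.

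**Theorem 3 (Other activations).** *Suppose that the functions $x\mapsto\psi(x\cdot w)$, $w\in\mathbb R^n$, are linearly independent, as for $\psi=\exp$. If $g\ge3$, then $R(0)\ge2^g-4$ and $R(1)\le2g^4$.*

All proofs are in Appendix A.

### 3.3 Consequences for the training distribution

For ReLU students, inverting Theorems 1 and 2 tells us for which $t$ all combinations of $t$ modules must be trained. In the table, $r$ exceeds an absolute constant and entries are capped at $M$.

| | necessary $t$ | sufficient $t$ |
|---|---|---|
| $s=0$ | $\lfloor\log_2r\rfloor$ | $\lfloor\log_2(r+2)\rfloor+1$ |
| $s\ge1$ | $\Omega(r+rs/\log^3r)$ | $3r(s+2)$ |

**Linearly many task families no longer suffice.** Masks of size at most $K$ cover all $t$-sets only if there are at least $\binom Mt/\binom Kt\ge(M/K)^t$ maximal masks. For fixed, sufficiently large $K$, the number of task families needed is therefore $M^{\log_2r+O(1)}$ when $s=0$. When $s\ge1$, the exponent is of order $rs$, up to the logarithmic factor.

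**A moderately larger student permits no guarantee.** With one spare module and $3M+1$ spare neurons, failure is possible as soon as any combination is held out.

## 4 Related work & Discussion

The closest work is Schug et al. (2024). We use their observation that the linear part of a ReLU network constrains the code, and our counterexample for $g=2$ adapts theirs. They also characterize wider students that solve almost all tasks. Our results determine when fitting the masks forces a student to do so.

Other support conditions are studied by Wiedemer et al. (2023) and Lachapelle et al. (2023). Redhardt et al. (2025) show that connected support is needed for any student architecture, and find experimentally that larger multilayer perceptrons generalize better. Şimşek et al. (2021) describe the global minima of overparameterized students on a single task. We know of no earlier bound on how the failure threshold grows with the gap.

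Several tools come from elsewhere. The $2^e$ bound in Lemma 5 is the known support bound for tables with vanishing marginals (Kahle, 2010). Lemma 6 is its counterpart for neurons defined only up to scale, where the parity effect appears. The polynomial $\prod_j(X-Y^j)$ is a standard switching component from discrete tomography (Hajdu & Tijdeman, 2001); see Alpers (2026) for bounds on the size of such objects. The saving from a spare code coordinate resembles the saving from auxiliary variables in extended formulations (Yannakakis, 1991).

We have not determined the exact order of $R(s)$ when $s$ is unbounded but smaller than every power of $g$. The results also concern the worst student with exactly zero training loss, and we report no experiments. They do not predict which student gradient descent finds. They do show that, beyond the threshold, successful generalization must rely on a preference of the learning algorithm among exact fits.

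# Appendix

## A Theoretical results

### A.1 Comparing ReLU networks

Since $\psi(t)=(t+|t|)/2$, the odd part of $f_z$ is $x\cdot Lz/2$. The odd part of $\hat f_y$ is $x\cdot\hat Ly/2$, where $\hat L=\sum_j\hat a_j\hat\Theta_j$.

A student that fits solves each single module. The range of $\hat L$ therefore contains that of $L$, and $\dim\ker\hat L\le s$. On codes with $\hat Ly$ in the range of $L$, define the linear surjection $\pi$ by $L\pi(y)=\hat Ly$.

List student neurons as $(c_p,A_p)=(\hat a_j,\hat\Theta_j)$, omitting those with $\hat a_j=0$. List teacher neurons as $(c_p,A_p)=(-a_i,\Theta_i\pi)$. Then $y$ solves $z$ exactly when $\pi(y)=z$ and

$$D_y(x):=\sum_pc_p\,|x\cdot A_py|=0\quad\text{for all }x.$$

**Lemma 4.**

*(a) For nonzero, pairwise non-colinear vectors $w_p$, the functions $|x\cdot w_p|$ are linearly independent.*

*(b) For nonzero, pairwise non-proportional matrices $A_p$, the functions $(x,z)\mapsto|x\cdot A_pz|$ are linearly independent.*

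*Proof.* (a) At a generic point of $w_p^\perp$, only the $p$-th function is non-differentiable.

(b) For generic $z$, all $A_pz$ are nonzero, and $A_pz,A_qz$ are colinear only if they are dependent for every $z$. Consider such a pair, and write $A_qz=\lambda(z)A_pz$ wherever $A_pz\ne0$. If $A_pz$ and $A_pz'$ are independent, additivity gives $\lambda(z)=\lambda(z+z')=\lambda(z')$. So if $A_p$ had rank at least two, $\lambda$ would be constant and the matrices proportional. By symmetry, both have rank one, with the same range.

By (a), any linear dependence thus splits into single terms and groups $A_p=vl_p^\top$ with a common $v$. In a group, $\sum_pc_p|l_p\cdot z|=0$ for generic $z$, hence for all $z$. Now apply (a) again. ∎

### A.2 Students without spare modules

Here $\pi$ is bijective, so we use $z$ as the code. The solved tasks then form a closed set.

**Lemma 5.** *Let $\nu$ be a nonzero, finitely supported real function on a product of $e\ge1$ sets, with zero sum on every axis-parallel line. Each nonzero slice obtained by fixing a coordinate has at least $2^{e-1}$ support points, and $\nu$ has at least $2^e$. If $\nu$ has fewer than $3\cdot2^{e-1}$, its support is a $2\times\dots\times2$ box on which it alternates between two opposite values.*

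*Proof.* Slices inherit the hypothesis, and every coordinate takes at least two values on the support. The first claims follow by induction. Under the last assumption, every coordinate takes exactly two values, and the line sums force the alternating box. ∎

**Lemma 6.** *Let $d\ge2$ and $N\ge1$. Let $A_1,\dots,A_N\in\mathbb R^{n\times d}$ be nonzero and pairwise non-proportional, and let all $c_p\ne0$. Suppose that $\sum_pc_p|x\cdot A_pz|$ vanishes whenever a coordinate of $z$ does. Then:*

*(a) For each $m$ and each $v\ne0$, the number of matrices whose $m$-th column is a nonzero multiple of $v$ is zero or at least $2^{d-1}$.*

*(b) $N\ge\mu(d)$.*

*Proof.* (a) Rescale these matrices so that column $m$ equals $v$, absorbing absolute values into $c_p$. Delete a column $m'\ne m$. They are then proportional to no other matrix of the family, and to each other only if they are equal. By Lemma 4(b), their coefficients have zero line sums as a function of the $d-1$ columns other than $m$. Apply Lemma 5.

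(b) For even $d$ this follows from (a). Let $d$ be odd and suppose that $N<3\cdot2^{d-2}$.

For each $m$, some matrix has a nonzero $m$-th column, since otherwise the sum would vanish identically. By (a), all nonzero $m$-th columns are multiples of one vector $v_m$.

No matrix has a zero $m$-th column. Indeed, by Lemma 4(b), the terms with a zero $m$-th column satisfy the hypothesis on their own in the other $d-1$ variables. If there were any, (a) would give $N\ge2^{d-2}+2^{d-1}$.

We may thus write each matrix as $(v_1,t_2v_2,\dots,t_dv_d)$ with all $t_m\ne0$. By Lemma 5, the points $(t_2,\dots,t_d)$ form a box $\prod_m\{\alpha_m,\rho_m\alpha_m\}$, with $\rho_m\ne1$ and alternating coefficients.

Take distinct $m,m'\ge2$. Normalizing column $m$ instead shows that $t_{m'}/t_m$ takes exactly two values. Hence
$$\{1,\ \rho_{m'},\ 1/\rho_m,\ \rho_{m'}/\rho_m\}$$
has two elements. This forces $\rho_{m'}=1/\rho_m$ and $\rho_{m'}=\rho_m$, so every $\rho_m=-1$.

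Finally, set $z_1=0$. The proportionality classes become the pairs of antipodal corners. Since $d-1$ is even, antipodal corners have equal coefficients and do not cancel. This contradicts Lemma 4(b). ∎

*Proof of Theorem 1.*

**Lower bound for $g\ge3$.** Let a student fit without generalizing. Choose an inclusion-minimal unsolved combination $G$, of size $d\ge g$. Restrict $D$ to $\mathbb R^G$, merge proportional matrices and delete zero terms. Lemma 6 applies to the $N$ surviving classes.

Suppose that $k$ of these classes contain a teacher neuron. Each of the other $N-k$ contains a student neuron, and so does each of the $h-k$ cancelled teacher classes. Therefore

$$r\ge N-2k.\tag{1}$$

If $k\le1$, this gives $r\ge\mu(d)-2$. If $k\ge2$, the non-colinearity of the teacher's columns and Lemma 6(a) give $N\ge k2^{d-1}$. Then $r\ge2^d-4\ge\mu(d)-2$. The bound follows because $\mu$ is increasing.

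**Upper bounds for $g\ge3$.** Given vectors $w_1,\dots,w_g$, put $t_m=x\cdot w_m$. With sums over signs $\sigma_m=\pm1$, define for even $g$

$$E=\sum_{\sigma_2,\dots,\sigma_g}\sigma_2\cdots\sigma_g\ \psi\Big(t_1+\sum_{m\ge2}\sigma_mt_m\Big).$$

For odd $g$, put $v_\sigma=t_2+\sum_{m\ge3}\sigma_mt_m$ and define

$$E=\sum_{\sigma_3,\dots,\sigma_g}\sigma_3\cdots\sigma_g\,\big[\psi(v_\sigma+t_1)+\psi(v_\sigma-t_1)-2\psi(v_\sigma)\big].$$

In both cases $E$ has $\mu(g)$ neurons and zero linear part, so $\psi$ may be replaced by $|\cdot|/2$. Now also sum over a sign for $t_1$ in the even case, or for $t_2$ in the odd case, including it in the product of signs. This doubles $E$, because negating all signs preserves each summand.

It follows that $E$ is odd in every $t_m$ when $g$ is even. When $g$ is odd, $E$ is odd in $t_2,\dots,t_g$ and vanishes at $t_1=0$. Thus $E=0$ whenever some $w_m=0$. If the $w_m$ are independent, Lemma 4(a) gives $E\ne0$.

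For a non-mask $\{1,\dots,g\}$, take $w_m=z_me_m$. The student $f_z+E$ fits and fails, with $\mu(g)$ spare neurons.

For $K$-sparse training, partition $[M]$ into $g=K+1$ nonempty groups. Let $z^{(m)}$ be the part of $z$ in group $m$, and take $w_m=\Theta_1z^{(m)}$. Every training task misses a group, so $f_z-a_1E$ fits. It fails on every task that meets all groups. One term of $E$ is $\psi(x\cdot\Theta_1z)$, which cancels the first teacher neuron. This leaves $h+\mu(g)-2$ neurons.

**The case $g=2$.** Let $\{1,2\}$ be a non-mask and write $F(z)=\psi(x\cdot\Theta_1z)$. Replace this teacher neuron by
$$F(z-z_1e_1)+F(z-z_2e_2)-F(z-z_1e_1-z_2e_2).$$
The linear part is unchanged, and the student solves $z$ exactly when $z_1z_2=0$. So $R(0)\le2$.

Conversely, let a student with $r\le1$ fit. On a nonempty mask, each of the $h$ teacher classes needs a student neuron, and any other nonzero class would need two. Hence each $\hat\Theta_j$ restricts to zero or to some $\alpha\Theta_i$. By non-degeneracy, this choice, including $i$ and $\alpha$, agrees on intersecting masks. By connectedness it holds on all columns. The cancellation on one mask then gives $D_z=0$ for every $z$. ∎

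### A.3 Compositional generalization with spare modules

The code may now depend nonlinearly on the task. We show that typical solutions rely only on low-rank relations between neurons. We then find a direction in code space that preserves all of these relations and switches on a missing module.

*Proof of Theorem 2, part 1.* Suppose that a student fits without generalizing. Choose an inclusion-minimal unsolved combination $G$, of size $d>3r(s+2)$. Restrict all maps to $U=\pi^{-1}(\mathbb R^G)$, which has dimension at most $d+s$. Almost every task in each hyperplane $H_m=\mathbb R^{G\setminus\{m\}}$ is solved.

**Step 1: typical codes satisfy only low-rank relations.** A *relation* is a map $A_p$ or $A_p-\alpha A_q$, with $\alpha\in\mathbb R$. Call it *thin* if its rank on $U$ is at most $s+2$.

A relation that is not thin has a kernel of dimension at most $d-3$. As $p,q,\alpha$ vary, these kernels sweep out a semialgebraic set of dimension at most $d-2$. Its image under $\pi$ has measure zero in each $H_m$.

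Call $y\in U$ *good* if $D_y=0$, $\pi(y)\ne0$, and every relation vanishing at $y$ is thin. We have shown that almost every task in each $H_m$ has a good code.

**Step 2: all but $3r$ neurons cancel.** Call student neuron $j$ a *partner* of teacher neuron $i$ if $\hat\Theta_j-\alpha\Theta_i\pi$ is thin for some $\alpha\ne0$.

The neuron $j$ determines the pair $(i,\alpha)$. Two different pairs would give a map $(\alpha\Theta_i-\alpha'\Theta_{i'})\pi$ of rank at most $2(s+2)$, whereas non-degeneracy gives it rank $d$.

At a good code, Lemma 4(a) requires each teacher neuron to be cancelled by colinear student neurons, and these are its partners. The partner sets are thus nonempty and disjoint. At most $r$ of them have more than one element.

If $i$ has a single partner $j$, with scalar $\alpha$, every good code satisfies
$$\hat\Theta_jy=\alpha\Theta_i\pi(y),\qquad \hat a_j|\alpha|=a_i.$$
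Let $V\subseteq U$ be the subspace defined by the first equation for all such $i$. It contains all good codes, so $\pi(V)=\mathbb R^G$.

On $V$, these pairs cancel identically in $D$. The remaining neurons form a set $J$ containing at most $r$ teacher neurons and $2r$ student neurons.

**Step 3: a free direction.** Every relation among neurons of $J$ has a coefficient vector in $\mathbb R^J$. Hence at most $3r$ of the thin ones span all the thin ones. Their common kernel $W$ in $V$ has codimension at most $3r(s+2)<d$. It follows that $\pi(W)\ne0$. Choose $w\in W$ and $m\in G$ with $\pi(w)_m\ne0$.

Let $y$ be good, and let $t\in\mathbb R$. If $p\in J$ and $A_py=0$, then $A_p$ is thin, so $A_p(y+tw)=0$. The other neurons of $J$ fall into colinearity classes. By Lemma 4(a), a class with representative $q$ satisfies
$$A_py=\alpha_pA_qy,\qquad \sum_pc_p|\alpha_p|=0.$$
The relations $A_p-\alpha_pA_q$ are thin, so they also vanish at $y+tw$. Every class still cancels, and $D_{y+tw}=0$.

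The student therefore solves $z+t\pi(w)$ for almost every $z\in H_m$ and every $t$. These tasks have full measure in $\mathbb R^G$, contradicting the choice of $G$. ∎

### A.4 Failure cases with spare modules

Let $G=\{1,\dots,g\}$ be a non-mask. Our students have codes $y=(z',u)$ and compute $f_{z'}+E_y$, with $E_y$ even in $x$. Comparing odd parts shows that solving $z$ requires $z'=z$ and $E_y=0$. In the definitions of $E$ we write $z$ for $z'$.

*Proof of Theorem 2, part 2.* Fix $\varepsilon>0$. Take $E=\varphi(z,u)|x_1|$, where

$$\varphi(z,u)=|u|+\varepsilon|z_1|-\sum_{m=2}^g\big(\varepsilon|z_1|-|z_m|\big)_+.$$

The identity $(|b|-|a|)_+=\frac12|a+b|+\frac12|a-b|-|a|$ expresses $\varphi$ through $3g-1$ absolute values of linear forms $l$. Each term $|lx_1|=2\psi(lx_1)-lx_1$ uses one neuron. The combined linear remainder uses two more, for a total of $3g+1$.

If some $z_m$ with $m\in G$ vanishes, then $\varphi(z,0)\le0$, so some $u$ gives $\varphi=0$. Thus the student fits. If $|z_m|>\varepsilon|z_1|>0$ for all $2\le m\le g$, no $u$ does.

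Finally, $\hat f_y$ is positively homogeneous in $y$ and vanishes only for $y=0$. The loss is therefore coercive and attains its minimum, which is positive on unsolved tasks. ∎

For part 3, the student selects a block of task coordinates, copies it into its spare coordinates, and tests the whole block for a zero with a constant number of neurons.

**Lemma 7.** *Let $1\le d<q$ and $b=\binom qd$. Suppose that $k\le g\le kb$ and $3k+3\le n$. There is a student with $3k+q-3$ spare modules and $O(bd^3)$ spare neurons that solves every task with $z_1\cdots z_g=0$. On every other task, its infimum loss is positive.*

*Proof.*

**Construction.** To each $d$-subset $S\subseteq[q]$, assign a block of $k$ coordinates of $G$, so that the blocks cover $G$. Write $z^S\in\mathbb R^k$ for the corresponding entries, and put $\ell=z_1$.

The spare coordinates parameterize vectors $\tau\in\mathbb R^q$ and $v,\xi,\eta\in\mathbb R^k$, subject to
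$$\sum_a\tau_a=d\ell,\qquad\sum_i\xi_i=\ell,\qquad\sum_i\eta_i=0.$$
Eliminating one entry for each equation leaves $3k+q-3$ coordinates.

Use two disjoint groups of input coordinates, $x'\in\mathbb R^{k+3}$ and $x''\in\mathbb R^{2k}$. Give all indices $a\in[q]$ and all sets $S$ distinct numerical labels. For a label $\gamma$, define the unit
$$[\gamma,t,v]=|x'\cdot(\ell,\gamma\ell,t,v)|.$$

Expand $\prod_{j=1}^d(X-Y^j)=\sum_{i,j}\kappa_{ij}X^iY^j$, keeping the at most $(d+1)^3$ nonzero terms. Put $\lambda_S=\sum_{a\notin S}\tau_a$ and $\Lambda=\operatorname{diag}(1,\dots,k)$. Let $E=\sum_aP_a+\sum_SC_S+Z$, where

$$P_a=[a,\tau_a,0]+[a,\ell-\tau_a,0]-[a,0,0]-[a,\ell,0],$$

$$C_S=\sum_{i,j}\kappa_{ij}\big([S,\,i\lambda_S+j\ell,\,z^S]-[S,\,i\lambda_S+j\ell,\,v]\big),$$

$$Z=|x''\cdot w|+|x''\cdot w'|-|x''\cdot(w+w')|,$$

with $w=(\xi,\eta)$ and $w'=(\Lambda\xi,\Lambda\eta+v)$.

All weights are linear in the code, and each absolute value costs two neurons. Since $q\le b$, the total is $O(bd^3)$.

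**Tasks with a zero coordinate in $G$.** If $z_1=0$, set $\tau,v,\xi,\eta$ to zero. Then $E=0$, because $\sum\kappa_{ij}=0$.

Otherwise, let entry $i$ of some block $z^S$ vanish. Set $\tau=\ell\mathbf 1_S$ and $v=z^S$. Then all $P_a$ vanish, and so does $C_S$. For $S'\ne S$, we have $\lambda_{S'}=e\ell$ with $e\in\{1,\dots,d\}$. Hence $C_{S'}=0$, because the polynomial vanishes at $X=Y^e$.

Finally, set $\xi=\ell e_i$ and $\eta_j=v_j/(i-j)$ for $j\ne i$. Choose $\eta_i$ to make the entries of $\eta$ sum to zero. Then $w'=iw$, and $Z=0$.

**All other tasks.** Suppose that $z_1\cdots z_g\ne0$ and that the loss tends to zero along a sequence of codes. Pass to a subsequence in which every weight vector is either always zero, or has a limiting direction and a limiting norm in $[0,\infty]$.

First, $z'\to z$. To see this, take a closed ball $O$ that avoids all limiting kink hyperplanes and those of $f_z$. Eventually $\hat f_y-f_z$ is linear on $O$ and on $-O$. Both gradients tend to zero, since the inputs have full support. Their sum is $L(z'-z)$, which proves the claim. Consequently $E\to0$ in $L^2$.

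Second, every weight of $E$ that does not tend to zero shares its limiting direction, up to sign, with another weight of $E$. Otherwise, all other units are eventually linear on a small ball centered on its limiting hyperplane. Dividing $E$ by the norm of this weight would exhibit a kink as an $L^2$ limit of linear functions, which is impossible.

Every bracketed unit has first weight coordinate $\ell\to z_1\ne0$. So if its weight converges, another unit with the same label must have the same limiting weight.

Applied to $[a,0,0]$, this gives $\tau_a\to0$ or $\tau_a\to z_1$. The sum constraint yields $\tau\to z_1\mathbf 1_S$ for some $d$-set $S$, so $\lambda_S\to0$. The polynomial has exactly one monomial of $Y$-degree $j=d(d+1)/2$. The unit $[S,j\ell,z^S]$ can therefore be matched only by $[S,j\ell,v]$. Hence $v\to z^S$.

It remains to consider $Z$. The constraint on $\xi$ keeps $\|w\|$ away from zero. Let $w/\|w\|\to(\xi^*,\eta^*)$ and $v/\|w\|\to v^*$. The direction of $w$ must be shared with $w'$ or with $w+w'$. In either case, for some $\alpha$,

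$$\Lambda\xi^*=\alpha\xi^*,\qquad\Lambda\eta^*+v^*=\alpha\eta^*.$$

If $\|w\|\to\infty$, then $v^*=0$. Both $\xi^*$ and $\eta^*$ then have zero sum and at most one nonzero entry. They vanish, although $(\xi^*,\eta^*)$ is a unit vector.

Otherwise $\xi^*\ne0$, so $\alpha=i$ for some $i\in[k]$, and the second equation gives $v^*_i=0$. But $v^*$ is a positive multiple of $z^S$, which has no zero entry. Both cases are contradictory. ∎

*Proof of Theorem 2, part 3.* By monotonicity we may assume $s\le g$, and by part 2 we may assume $s\ge12$. Set $k=\lfloor s/6\rfloor$ and $b_0=\lceil g/k\rceil$. Then $6\le b_0\le13g/s$ and $3k+3\le g<n$. Lemma 7 uses at most $s$ spare modules whenever $q\le s/2$.

For the general bound, take the least $d$ with $\binom{2d}d\ge b_0$, and set $q=2d$. Then $d\le\lceil\log_2b_0\rceil$ and $b\le4b_0$. If $4d\le s$, Lemma 7 gives the claim. If $4d>s$, part 2 gives $R(s)\le3g+1=O(dg/s)$.

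If $s\ge g^\delta$, take $d=\lceil2/\delta\rceil$ and the least $q$ with $\binom qd\ge b_0$. Then $b\le(d+1)b_0$. Moreover, $q\le d\lceil g^{\delta/2}\rceil\le s/2$ once $g$ is large in terms of $\delta$. Lemma 7 gives $R(s)=O_\delta(b_0)$. Part 2 covers the remaining bounded values of $g$. ∎

### A.5 Other activation functions

*Proof of Theorem 3.* By independence, a network can be identified with the signed measure $\sum_pc_p\delta_{w_p}$ of its weights. Equal networks have equal first moments, so solving $z$ again requires $\hat Ly=Lz$.

Let $s=0$ and use $z$ as the code. A generic task separates distinct matrices. A combination is therefore solved exactly when the teacher's and the student's measures on matrices agree after restriction to its columns.

On a minimal unsolved combination, of size $d\ge g$, their difference satisfies the hypothesis of Lemma 5 with $e=d$. If it has $N$ atoms, of which $k$ are teacher matrices, then $N\ge\max(2,k)\,2^{d-1}$. The count (1) gives $r\ge N-2k\ge2^d-4$.

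For $s=1$, let $\{1,\dots,g\}$ be a non-mask. With products denoting convolution, add to the teacher the measure

$$E=\sum_{m=2}^g(\delta_{z_me_m}-\delta_0)\prod_{\substack{2\le j\le g\\ j\ne m}}(\delta_{ue_1}-\delta_{jz_1e_1}).$$

Each product over $j$ has its atoms at $(iu+i'z_1)e_1$, with integers $0\le i<g$ and $0\le i'<g^2$. Hence $E$ uses at most $2g^4$ neurons. Every summand has at least two factors of total mass zero, so its first moment vanishes. The student therefore solves $z$ exactly when $E=0$ for some $u$.

If $z_1=0$, take $u=0$. If $z_m=0$ for some $2\le m\le g$, take $u=mz_1$. In both cases $E=0$, so the student fits.

If $z_1\cdots z_g\ne0$, then for any $u$ there is an $m$ with $u\ne jz_1$ for all $j\ne m$ in $\{2,\dots,g\}$. The corresponding product is nonzero, since its rightmost atom cannot cancel. Its translate by $z_me_m$ lies on a line that meets no other atom of $E$. Thus $E\ne0$, and the student fails. ∎
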